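# A dichotomy for the efficiency of the nonparametric maximum likelihood estimator in missing data and biased sampling models with bounded kernels

Claude

*Autonomous unpublished manuscript*

We ask when the nonparametric maximum likelihood estimator of a latent distribution is efficient for every continuous linear functional with a finite information bound. Our models have a compact latent space and a kernel which is bounded and mean square continuous relative to a reference distribution. Unless the eigenvalues of the information operator decrease exponentially, no estimator whose values are probability distributions is even root-$n$ consistent for all these functionals throughout the interior of the model. If the eigenfunctions are uniformly bounded, the answer is exact: maximum likelihood is efficient for all of them throughout the interior if and only if the number of eigenvalues in $(t,2t]$ is bounded in $t$. Without a condition on the eigenfunctions, we give a necessary and sufficient condition for a uniform version of this property, in which the reference distribution may depend on the sample size.

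*Keywords:* asymptotic efficiency; information operator; optimal design; substitution estimator

## 1. Introduction

Suppose that a latent variable $Z$ has a completely unknown distribution $F$, and that we only see a variable $X$ with a known conditional law given $Z$. Write $P_F$ and $p_F$ for the law and the density of $X$, and $P_n$ for the empirical distribution of independent copies $X_1,\dots,X_n$. A nonparametric maximum likelihood estimator (NPMLE; Kiefer and Wolfowitz 1956) is a measurable choice of

$$F_n\in\arg\max_F\int\log p_F\,\mathrm dP_n. \tag{1}$$

One computes $F_n$ once, and then reports $\Psi(F_n)$ for whichever linear functional $\Psi$ is of interest. Van der Laan (1995) showed that, under a score equation and a continuity condition, the error $\Psi(F_n)-\Psi(F)$ equals $P_n-P_F$ applied to the efficient influence function at $F_n$. Biased sampling only adds a normalizing factor. The identity has no second-order term, which suggests that $\Psi(F_n)$ should be efficient whenever the information bound for $\Psi$ is finite.

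We examine this suggestion for models with a compact latent space and a bounded, mean square continuous kernel (Condition A). These include interval censoring, mixture and deconvolution models, but not models in which a continuous $Z$ can be observed exactly. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the information operator at a reference distribution $F_*$. Call $F$ *interior* if $F\ge cF_*$ for some $c>0$. A *substitution estimator* is any estimator, possibly randomized, whose values are probability distributions. We prove three things under Condition A.

- If $\lambda_k$ does not decrease exponentially, then every substitution estimator fails to be root-$n$ consistent for some functional with a finite information bound, at some interior $F$.
- If the eigenfunctions are uniformly bounded and $\lambda_{k+N}\le\lambda_k/2$ for a fixed $N$, then the NPMLE is efficient for every such functional at every interior $F$. For bounded eigenfunctions this condition is also necessary, for any substitution estimator.
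- For uniform root-$n$ consistency, with a reference distribution that may depend on $n$, one condition is necessary and sufficient in every model. If any substitution estimator has this property, then the NPMLE has it and is uniformly efficient.

Within this class, therefore, the suggestion can only be true in severely ill-posed problems. Where it fails, the cause is that the estimate has to be a probability distribution.

Efficiency of maximum likelihood has been studied for particular functionals, or under smoothness conditions on the functional, by Lambert and Tierney (1984), Huang and Wellner (1995), Geskus and Groeneboom (1999), van de Geer (2000, Chapter 11), Nickl (2007) and Scricciolo (2019), among others. Our negative results do not conflict with these, or with van der Laan (1995), who requires the functional to lie in the range of the information operator. The closest earlier work is Bickel and Ritov (2003). They showed that an estimator with the optimal nonparametric rate cannot in general be substituted into all bounded linear functionals at rate root-$n$. We impose no rate on the estimator, and the obstruction reaches down to nearly parametric models.

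Section 2 reviews the efficiency theory and states the theorems. Section 3 uses optimal designs to find many eigenvalues of comparable size with well-behaved eigenfunctions. Section 4 shows that these defeat every substitution estimator, by comparing the estimator with itself at different sample sizes. Section 5 treats the NPMLE, and Section 6 gives examples.

## 2. Models with a bounded kernel

We write $Pf=\int f\,\mathrm dP$, and assume the following throughout.

**Condition A.** *The variable $Z$ takes values in a compact metric space $\mathcal Z$, and $F_*$ has support $\mathcal Z$. Put $P_*=P_{F_*}$. The law of $X$ given $Z=z$ has a jointly measurable $P_*$-density $q_z(x)\le B$, and $z\mapsto q_z$ is continuous into $H=L^2(P_*)$.*

Densities of $X$ are taken with respect to $P_*$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $H$. The map $F\mapsto p_F=\int q_z\,\mathrm dF(z)$ is continuous from the weak topology into $H$. Put $r_z=q_z-1$, and let $S$ be the closed linear span of the $r_z$. If $F\ge cF_*$, then $c\le p_F\le B$, so that $L^2(P_F)=H$.

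The score operator is $A_Fh=p_F^{-1}\int h(z)q_z\,\mathrm dF(z)$, for $h\in L^2_0(F)$. For continuous $\kappa$, the information bound for $\int\kappa\,\mathrm dF$ is

$$\sup_h\ \Big(\int\kappa h\,\mathrm dF\Big)^2\Big/P_F(A_Fh)^2 .$$

It is finite if and only if $\kappa(z)=\langle g,q_z\rangle$ for some $g\in L^2(P_F)$ and $F$-almost all $z$ (van der Vaart 1991). At an interior $F$ this equation then holds for all $z$, by continuity. The functionals with a finite bound are therefore the same at all interior points, namely

$$\Psi_g(F)=\langle g,p_F\rangle,\qquad g\in H .$$

We call them *regular*. Each of them, taken alone, is estimated at rate root-$n$ by $P_ng$.

The functions $A_{F_*}h$ with $h$ bounded are dense in $S$. Indeed, if $v\in S$ is orthogonal to them, then $\langle v,r_z\rangle$ is constant in $z$ and has $F_*$-mean zero, so that $v=0$. Hence the tangent space at an interior $F$ is $\{v/p_F:v\in S\}$. The efficient influence function is $\ell^*(F,g)=\phi_F/p_F$, where $\phi_F\in S$ is determined by

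$$\langle\phi_F/p_F,v\rangle=\langle g,v\rangle,\qquad v\in S. \tag{2}$$

For $v=p_{F_1}-p_F$ this is the identity $\Psi_g(F_1)-\Psi_g(F)=P_{F_1}\ell^*(F,g)$ of van der Laan (1995). The NPMLE is efficient for $\Psi_g$ at $F$ if and only if (Bickel *et al.* 1993)

$$\Psi_g(F_n)-\Psi_g(F)=P_n\ell^*(F,g)+o_P(n^{-1/2}). \tag{3}$$

For a probability measure $\xi$ on $\mathcal Z$, define a trace class operator on $S$ by

$$M_\xi v=\int\langle r_z,v\rangle\, r_z\,\mathrm d\xi(z).$$

We call $\xi$ a *design* if $M_\xi$ is injective, as it is when $\xi$ has full support. Let $\psi_k$ be an orthonormal eigenbasis, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The continuous functions $e_k(z)=\langle r_z,\psi_k\rangle/\sqrt{\mu_k}$ are orthonormal in $L^2(\xi)$, and

$$\psi_k=\mu_k^{-1/2}\int e_k(z)\,r_z\,\mathrm d\xi(z). \tag{4}$$

For $\xi=F_*$, the $\mu_k$ and $e_k$ are the positive eigenvalues $\lambda_k$ and the eigenfunctions of the information operator $A_{F_*}^{\mathrm T}A_{F_*}$. If its rank is finite, we put $\lambda_k=0$ beyond the rank.

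For $\gamma\in\{1,\frac14\}$, let $w_\gamma(t)=t^\gamma$ if $t\le1$, and $w_\gamma(t)=(1+\log t)^{-2}$ if $t\ge1$. Put

$$m^\gamma_\xi(s)=\sum_kw_\gamma(\mu_k/s),\qquad \Gamma^\gamma_\xi(s)=\sup_z\sum_kw_\gamma(\mu_k/s)\,e_k(z)^2 .$$

The first quantity is a smoothed count of the eigenvalues near $s$. Integration with respect to $\xi$ shows that $m^\gamma_\xi\le\Gamma^\gamma_\xi$.

**Condition L.** *There are designs $\xi_n$ with $\sup_n\Gamma^{1/4}_{\xi_n}(1/n)<\infty$.*

A substitution estimator $\hat F_n$ is *uniformly root-$n$ consistent relative to* probability measures $\xi_n$ if, for every $c\in(0,\frac12)$,

$$\lim_{K\to\infty}\ \sup_n\ \sup_{F\ge c(F_*+\xi_n)}\ \sup_{\|g\|\le1}P_F\big\{\sqrt n\,|\Psi_g(\hat F_n)-\Psi_g(F)|>K\big\}=0. \tag{5}$$

Thus $F$ is arbitrary apart from a prescribed fraction $2c$ of its mass.

Finally, let $\mathcal F$ be the set of $F\ll F_*$ with $\mathrm dF/\mathrm dF_*\ge\frac12$. It is complete for the total variation norm $\|\cdot\|_1$. As usual, a meagre set is a countable union of nowhere dense sets.

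**Theorem 1.** *Assume Condition A.*

*(i) Suppose that Condition L holds. Then $\lambda_k\le C\rho^k$ for some $C$ and some $\rho<1$. The kernel has a version which is continuous in $z$, and the NPMLE based on such a version satisfies (5). For each $g\in H$ and $c>0$, it satisfies (3) uniformly over $F\ge c(F_*+\xi_n)$.*

*(ii) Suppose that Condition L fails, as it does if $\lambda_k$ does not decrease exponentially. Let $\hat F_n$ be any substitution estimator. Then (5) fails for every sequence $\xi_n$. Moreover, for every $F\in\mathcal F$ outside a meagre set, the functions $g$ for which $\Psi_g(\hat F_n)$ is root-$n$ consistent at $F$ form a meagre subset of $H$.*

We obtain a criterion at fixed $F$ if the eigenfunctions of the information operator satisfy, for a constant $C$ and all $\lambda>0$ and $z$,

$$\sum_{k:\lambda_k=\lambda}e_k(z)^2\le C\,\#\{k:\lambda_k=\lambda\}. \tag{6}$$

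This holds if they are uniformly bounded. It also holds if the model and $F_*$ are invariant under a group acting transitively on $\mathcal Z$, since the left side is then constant in $z$.

**Theorem 2.** *Under Condition A and (6), the following are equivalent.*

*(a) There is an $N$ such that $\lambda_{k+N}\le\lambda_k/2$ for all $k$.*

*(b) The kernel has a version continuous in $z$, whose NPMLE is efficient for every regular functional at every interior $F$.*

*(c) Some substitution estimator is root-$n$ consistent for every regular functional at every interior $F$.*

*Posterior distributions.* A draw from a posterior is a randomized substitution estimator. In case (ii) of Theorem 1, therefore, no sequence of priors gives root-$n$ contraction for all regular functionals at all interior $F$. Compare the counterexamples for particular priors in Castillo and Rousseau (2015).

*Signed estimators.* The obstruction disappears for signed measures, such as regularized inverses (van Rooij *et al.* 2000). Take $\xi=F_*$, and let $\hat F_n$ have $F_*$-density $1+\sum_{k\le K_n}\lambda_k^{-1/2}(P_n\psi_k)e_k$. Then $\Psi_g(\hat F_n)$ has variance at most $B\|g\|^2/n$. Since $\{r_z\}$ is compact, its bias is at most $\|g\|/n$ for all $F$ if $K_n$ grows fast enough.

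*Biased sampling.* Suppose that $Z$ is sampled from $F^\pi=\pi F/\alpha(F)$, where $\pi$ is known, continuous and positive, and $\alpha(F)=\int\pi\,\mathrm dF$. The bijection $F\mapsto F^\pi$ preserves the NPMLE and the class of substitution estimators. For $\Psi(F)=\int\kappa\,\mathrm dF$,

$$\Psi(F_1)-\Psi(F)=\alpha(F_1)\int\frac{\kappa-\Psi(F)}{\pi}\,\mathrm d(F_1^\pi-F^\pi).$$

Every regular functional of $F^\pi$ occurs on the right, up to an additive constant. Hence the statements about root-$n$ consistency at a fixed $F$ carry over, with the conditions imposed on the model for $F^\pi$. So does efficiency if $F$ is identifiable, for then $\alpha(F_n)\to\alpha(F)$ in probability. An unknown censoring distribution which factors out of the likelihood may be treated as known.

## 3. Optimal designs

We drop the index $\gamma$ when it is fixed. Checking cases gives $w(tt')\ge w(t)w(t')$, and therefore

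$$\Gamma_\xi(s')\le\Gamma_\xi(s)/w(s'/s). \tag{7}$$

We also use that $w\ge\frac13$ on $[1,2]$.

Call the model *crowded* if, for some $\gamma\in\{1,\frac14\}$ and some $C_0$, there are designs $\xi$ and numbers $s>0$ for which $m_\xi(s)$ is arbitrarily large and

$$\Gamma_\xi(s)\le C_0\,m_\xi(s)<\infty. \tag{8}$$

The next proof uses the variational argument behind the equivalence theorem of Kiefer and Wolfowitz (1960).

**Lemma 1.** *If the model is not crowded, then $\lambda_k\le C\rho^k$ for some $\rho<1$, and Condition L holds. If (6) holds as well, then so does (a) of Theorem 2.*

**Proof.** For the last assertion take $\xi=F_*$ and $\gamma=1$. Then (6) gives (8), while $\lambda_{k+N}>\lambda_k/2$ gives $m_\xi(\lambda_k)\ge N/2$.

The function $\omega(t)=w(t)/t$ is non-increasing. Put $f_\delta(t)=\int_0^t\omega(u+\delta)\,\mathrm du$, where $\delta=0$ if $\gamma=1$ and $\delta>0$ if $\gamma=\frac14$. Then $f_\delta$ is continuously differentiable on $[0,\infty)$. Along a segment $M_t$ of non-negative trace class operators,

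$$\operatorname{tr}f_\delta(M_1)-\operatorname{tr}f_\delta(M_0)=\int_0^1\operatorname{tr}\{f_\delta'(M_t)(M_1-M_0)\}\,\mathrm dt .$$

This follows by approximating $f_\delta'$ uniformly by polynomials.

The map $\xi\mapsto M_\xi$ is continuous from the weak topology to the trace norm. Hence $\operatorname{tr}f_\delta(M_\xi/s)$ has a maximizer $\xi$ among all probability measures. Differentiating towards the point mass at $z$ gives

$$s^{-1}\langle r_z,\omega(M_\xi/s+\delta)r_z\rangle\le\operatorname{tr}\{(M_\xi/s)\,\omega(M_\xi/s+\delta)\}\le\operatorname{tr}w(M_\xi/s)\quad\text{for all }z. \tag{9}$$

First let $\gamma=1$. Both sides of (9) are continuous in $\xi$, uniformly in $z$. Mixing the maximizer with a small multiple of $F_*$ thus gives a design satisfying (8) with $C_0=2$. Since the model is not crowded, the right side of (9) is bounded by a constant $m^*$ for all $s$.

Let $\Phi(s)$ be the maximal value of $\operatorname{tr}f_0(M_\xi/s)$. From $f_0(t)-f_0(t/2)\le w(t/2)\le3w(t)$ we get $\Phi(s)-\Phi(2s)\le3m^*$. Also $\Phi(1)\le B$, and $f_0(t)\ge1$ for $t\ge1$. So every $M_\xi$ has at most $B+3m^*j$ eigenvalues above $2^{-j}$. That is,

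$$\mu_k\le C\rho^k\quad\text{uniformly in }\xi. \tag{10}$$

Now let $\gamma=\frac14$ and $s=1/n$. Let $\delta\downarrow0$ along a sequence for which the maximizers converge weakly, to $\xi_n$ say. By (10) and dominated convergence, the right side of (9) tends to $\operatorname{tr}w(M_{\xi_n}/s)<\infty$. On the left, first replace $\delta$ by a fixed larger $\delta'$, pass to the limit, and then let $\delta'\downarrow0$.

Because $\omega(0+)=\infty$, every $r_z$ is orthogonal to the null space of $M_{\xi_n}$. Thus $\xi_n$ is a design, and $\Gamma_{\xi_n}(1/n)\le m_{\xi_n}(1/n)<\infty$. Since the model is not crowded, these numbers are bounded. $\square$

**Lemma 2.** *In a crowded model there are arbitrarily large $D$, each with a design $\xi$ and a number $s>0$, such that for $\beta=D^6$,*

$$\Gamma_\xi(s)\le D,\qquad d:=\#\{k:s/\beta<\mu_k\le s\}\ge D^{1/5},\qquad\#\{k:s<\mu_k\le\beta s\}\le2d. \tag{11}$$

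**Proof.** Take $(\xi,t)$ satisfying (8), with $m=m_\xi(t)$ large. For $j\in\mathbb Z$ let $a_j$ count the eigenvalues in $(2^{j-1}t,2^jt]$, so that $m\le3\sum_ja_jw(2^j)$.

If $a_j^4<m/w(2^j)$ for all $j$, then $m\le3m^{1/4}\sum_jw(2^j)^{3/4}$. The series converges, so this is false for large $m$. Choose $j$ with $a_j^4\ge m/w(2^j)$, and put $a=a_j$ and $s_0=2^jt$. Then $a\ge m^{1/4}$, and $\Gamma_\xi(s_0)\le C_0a^4$ by (7).

Put $D=a^5$ and $s_i=\beta^is_0$, and let $d_i$ count the eigenvalues in $(s_i/\beta,s_i]$. Let $i\ge0$ be the first index with $d_{i+1}\le2d_i$. It exists because $d_i$ is eventually zero, and it satisfies $d_i\ge2^ia$. If $i\ge1$, then also

$$d_i\le m_\xi(s_0)/w(\beta^i)\le C_0a^4(1+i\log\beta)^2 .$$

Hence $i=O(\log a)$. By (7), $\Gamma_\xi(s_i)=O(a^4\log^4a)$, which is at most $D$ for large $a$. Take $s=s_i$. $\square$

## 4. Substitution estimators in crowded models

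Call a sequence of random elements $Y$ of $S$ *weakly bounded* if $\langle g,Y\rangle=O_P(1)$ uniformly over $\|g\|\le1$. We need two standard facts.

**Lemma 3.** *(i) Let $Y$ be weakly bounded. If $Y'$ is independent of $Y$, then $\langle Y',Y\rangle=O_P(\|Y'\|)$. For non-random operators $W$ of finite rank, $\|WY\|=O_P(\|W\|_{\mathrm{HS}})$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.*

*(ii) If $\langle g,Y_n\rangle=O_P(1)$ for every $g$ in a non-meagre subset of $H$, then $Y_n$ is weakly bounded.*

**Proof.** The first assertion follows by conditioning on $Y'$. Apply it to $Y'=W^{\mathrm T}\zeta$, where $\zeta$ is an independent standard normal vector in the range of $W$. Then $\mathrm E\|Y'\|^2=\|W\|^2_{\mathrm{HS}}$, and given $Y$ the variable $\langle Y',Y\rangle$ is $N(0,\|WY\|^2)$. This proves (i).

For (ii), fix $\eta>0$. The sets $\{g:\sup_nP(|\langle g,Y_n\rangle|>K)\le\eta\}$, $K\in\mathbb N$, are closed, so one of them contains a ball. Every $g$ with $\|g\|\le1$ is a fixed multiple of a difference of two points of that ball. $\square$

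Fix a substitution estimator and write $\hat p_n=p_{\hat F_n}$. Let $\mathcal K(n,C)$ be the set of densities $p$ in the model under which

$$P\{\sqrt n\,|\langle g,\hat p_n-p\rangle|>C\}\le\tfrac14\quad\text{for all }\|g\|\le1 .$$

This set is closed in $H$, because convergence in $H$ implies convergence of the law of the sample in total variation.

Suppose that the model is crowded, and let $D\to\infty$ along a sequence given by Lemma 2. All limits in this section refer to this sequence. Put

$$\epsilon=1/\log D,\qquad n_0=\lceil1/(sD)\rceil,\qquad n_j=n_0\lceil D^{1/10}\rceil^{\,j},\quad 0\le j\le J=160 .$$

**Lemma 4.** *There do not exist constants $c_0,C>0$ and densities $p_0\ge c_0$ in the model, depending on $D$, with both of the following properties.*

*(a) For each $j\le J$, $Y_j=\sqrt{n_j}\,(\hat p_{n_j}-p_0)$ is weakly bounded under $p_0$.*

*(b) For large $D$ and each $j\le J$, $\mathcal K(n_j,C)$ contains every function*

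$$p_0+\delta(p_{F'}-p_0)+\int h(z)\,r_z\,\mathrm d\xi(z), \tag{12}$$

*where $F'$ is a probability measure, $0\le\delta\le\epsilon$ and $\|h\|_\infty\le\epsilon$.*

An estimator which follows small perturbations in many directions must be noisy in those directions. Step 1 below is a form of this familiar change of measure argument; compare Derumigny and Schmidt-Hieber (2023). The additional point is that the noise of a substitution estimator is itself a permissible perturbation of the truth. The estimator based on a smaller sample has to follow that perturbation, and must therefore be noisy too. At sample size $n_0$, however, the model has no room for so much noise. We run this argument in its contrapositive form.

**Proof.** Assume (a) and (b), and let $Y_0,\dots,Y_J$ be independent, each with its law under $p_0$. Let $\Pi$ be the orthogonal projection on the span of the $\psi_k$ with $s/\beta<\mu_k\le s$. Let $Q$ be the projection corresponding to $\mu_k\le\beta s$. Then $\Pi$ has rank $d$, and $\Pi Q=\Pi$.

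*Step 1: following a perturbation.* Fix $c>0$ and put $K_c=2C/c$. Let $R$ be $\Pi$ or $Q$. Let $u$ be a non-random unit vector with $\|Ru\|\ge c$, such that $p_1=p_0+K_cu/\sqrt{n_j}$ belongs to $\mathcal K(n_j,C)$. We claim that

$$P\{\langle Ru,Y_j\rangle\ge cC\}\ge\theta(c):=\tfrac9{16}\exp(-K_c^2/c_0). \tag{13}$$

Take $g=Ru/\|Ru\|$. Under $p_1$, with probability at least $\frac34$,

$$\sqrt{n_j}\,\langle g,\hat p_{n_j}-p_0\rangle\ge K_c\|Ru\|-C\ge C .$$

Under $p_0$, the likelihood ratio of the sample has second moment at most $\{1+K_c^2/(c_0n_j)\}^{n_j}$. The Cauchy–Schwarz inequality now gives (13).

*Step 2: permissible perturbations.* By (4), a finite sum $v=\sum v_k\psi_k$ equals $\int h_v(z)r_z\,\mathrm d\xi(z)$, where $h_v=\sum v_k\mu_k^{-1/2}e_k$. Since $\Gamma_\xi(s)\le D$,

$$\|h_v\|_\infty^2\le D\sum_k\frac{v_k^2}{\mu_k\,w(\mu_k/s)}. \tag{14}$$

Fix $j<J$ and $c,\eta>0$. On the event $\|QY_{j+1}\|\ge\eta\sqrt d$, put $u=QY_{j+1}/\|QY_{j+1}\|$. We claim that on this event, apart from a set of probability $o(1)$,

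$$p_0+K_cu/\sqrt{n_j}\in\mathcal K(n_j,C). \tag{15}$$

With $T=\hat p_{n_{j+1}}-p_0$ and $v=T-QT$, we have $K_cu/\sqrt{n_j}=\delta T-\delta v$, where

$$\delta=K_c\sqrt{n_{j+1}/n_j}\,\big/\,\|QY_{j+1}\|=O(D^{-1/20}).$$

The vector $v$ involves only the finitely many $\mu_k>\beta s$. For large $D$,

$$\sum_{\mu_k>\beta s}\frac1{\mu_kw(\mu_k/s)}\le\frac{m_\xi(s)}s\,\sup_{t\ge\beta}\frac{(1+\log t)^4}t\le\frac{D\beta^{-1/2}}s=\frac1{sD^2}.$$

Since $n_{j+1}\ge1/(sD)$, Lemma 3(i) and (14) give $\|h_v\|_\infty=O_P(1)$. So, outside a set of probability $o(1)$, the function in (15) has the form (12) with $F'=\hat F_{n_{j+1}}$ and $h=-\delta h_v$. This proves (15).

*Step 3: induction on the sample size.* We show that for $0\le j\le J$,

$$\|QY_j\|=O_P(\sqrt d),\qquad\|\Pi Y_j\|=o_P(\sqrt d). \tag{16}$$

Because $w(t)\ge t$ on $[0,1]$, we have $\sum_{\mu_k\le s}\langle r_z,\psi_k\rangle^2\le sD$ for all $z$. Both $\hat p_{n_0}-1$ and $p_0-1$ are averages of the $r_z$. If $sD\le1$, the component of $Y_0$ with $\mu_k\le s$ therefore has norm at most $2\sqrt2$. If $sD>1$, then $n_0=1$ and $\|Y_0\|\le2\sqrt B$. The rest of $QY_0$ lies in a space of dimension at most $2d$, and is $O_P(\sqrt d)$ by Lemma 3(i). As $d\to\infty$, (16) holds for $j=0$.

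Suppose that (16) holds for $j$. By independence and the weak boundedness of $Y_{j+1}$,

$$\langle QY_j,Y_{j+1}\rangle=O_P(\sqrt d),\qquad\langle\Pi Y_j,Y_{j+1}\rangle=o_P(\sqrt d). \tag{17}$$

Condition on $Y_{j+1}$, and use (15) and (13) with $R=Q$ and $c=1$. For each $K>0$ this gives

$$\theta(1)\,P\{\|QY_{j+1}\|\ge K\sqrt d\}\le P\{\langle QY_j,Y_{j+1}\rangle\ge CK\sqrt d\}+o(1).$$

By (17), the first half of (16) holds for $j+1$.

Next fix $0<\eta<K$, and let $E$ be the event that $\|\Pi Y_{j+1}\|\ge\eta\sqrt d$ and $\|QY_{j+1}\|\le K\sqrt d$. On $E$ we have $\|\Pi u\|\ge c:=\eta/K$. Using (15) and (13) with $R=\Pi$, we obtain

$$\theta(c)\,P(E)\le P\{\langle\Pi Y_j,Y_{j+1}\rangle\ge cC\eta\sqrt d\}+o(1).$$

The right side tends to zero by (17). Since $\eta$ and $K$ are arbitrary, the second half of (16) follows for $j+1$.

*Step 4: the contradiction.* Let $u$ be uniform on the unit sphere of the range of $\Pi$, independently of $Y_J$. For the eigenvalues concerned, $\mu_kw(\mu_k/s)\ge s/\beta^2$. Also $n_J\ge D^{15}/s$. By (14), the vector $v=K_1u/\sqrt{n_J}$ has $\|h_v\|_\infty\le K_1/D$, so that $p_0+v$ has the form (12) for large $D$.

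Hence $P\{\langle u,Y_J\rangle\ge C\}\ge\theta(1)$, by (13). But (16) gives $\mathrm E(\langle u,Y_J\rangle^2\mid Y_J)=\|\Pi Y_J\|^2/d=o_P(1)$. $\square$

To pass from uniform to pointwise statements we use Baire category, as Freedman (1965) did for posterior consistency.

**Proposition 1.** *In a crowded model, every substitution estimator satisfies the conclusions of Theorem 1(ii).*

**Proof.** If $p_0=p_{F_0}$, then (12) is the density belonging to

$$F_1=(1-\delta)F_0+\delta F'+h\xi-\Big(\int h\,\mathrm d\xi\Big)F_*,\qquad\|F_1-F_0\|_1\le4\epsilon. \tag{18}$$

Suppose that (5) holds for some sequence $\xi_n$. Let $F_0$ be the average of the 163 measures $F_*,\xi,\xi_{n_0},\dots,\xi_{n_J}$. For large $D$, both $F_0$ and every $F_1$ are probability measures which dominate each $(F_*+\xi_{n_j})/200$. Then (5) gives (a) and (b) of Lemma 4, which is impossible.

For the second assertion, let $\mathcal G$ be the set of $F\in\mathcal F$ under which $\sqrt n(\hat p_n-p_F)$ is weakly bounded. By Lemma 3(ii), it suffices to show that $\mathcal G$ is meagre. Note that $\mathcal G$ is covered by the closed sets

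$$\mathcal F_C=\{F\in\mathcal F:p_F\in\mathcal K(n,C)\text{ for all }n\},\qquad C\in\mathbb N .$$

Let $\mathcal O_D$ be the open set of those $F\in\mathcal F$ for which there is a probability measure $F_0$ with

$$F_0\ge(\tfrac12+2\epsilon)F_*+2\epsilon\xi,\qquad\|F-F_0\|_1<5\epsilon,\qquad\|p_F-p_{F_0}\|<1/(Dn_J). \tag{19}$$

For large $D$, every $F''\in\mathcal F$ is within $16\epsilon$ of $\mathcal O_D$. To see this, take $F_0=(1-8\epsilon)F''+6\epsilon F_*+2\epsilon\xi$. Obtain $F$ by replacing $\xi$ with a weak approximation dominated by $F_*$, which is possible because $F_*$ has full support. It follows that all $F\in\mathcal F$ outside a meagre set lie in infinitely many $\mathcal O_D$.

Suppose that $\mathcal G$ is not meagre. Boundaries of closed sets are nowhere dense. We can therefore find $F\in\mathcal G$ which lies in infinitely many $\mathcal O_D$, and which has a neighbourhood in $\mathcal F$ contained in some $\mathcal F_C$. Restrict attention to these $D$, and take $F_0$ from (19).

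At sample sizes up to $n_J$, the laws of the sample under $F$ and $F_0$ differ by at most $1/D$ in total variation. Also $\sqrt{n_J}\,\|p_F-p_{F_0}\|\le1/D$. Hence (a) of Lemma 4 holds.

For large $D$, every $F_1$ in (18) is a probability measure with $F_1\ge\frac12F_*$ and $\|F_1-F\|_1\le9\epsilon$. Replace the $F_*$-singular part of $F_1$ by absolutely continuous weak approximations of the same mass. This does not increase the distance to $F$, so the resulting measures lie in $\mathcal F_C$. Since each $\mathcal K(n,C)$ is closed, it contains $p_{F_1}$. Thus (b) holds as well, contrary to Lemma 4. $\square$

## 5. Efficiency of the NPMLE

**Proposition 2.** *Under Condition L, the assertions of Theorem 1(i) about the kernel and the NPMLE hold.*

**Proof.** We use the eigensystem of $M_{\xi_n}$ and put $t_k=n\mu_k$. Let $F\ge c(F_*+\xi_n)$ and $p=p_F$. Constants $C$ and all stochastic orders below are uniform in $n$ and $F$. Write $\|v\|_n^2=P_nv^2$.

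Fix $L\ge1$ and let $I=\{k:t_k>L\}$. With $w=w_{1/4}$, Condition L gives $\sum_kw(t_k)\le C$ and $e_k^2\le C/w(t_k)$. Since $t_k\le nB$, it follows that

$$|I|\le C(1+\log n)^2,\qquad\sum_{k\in I}t_k^{-1/8}\le C,\qquad\|e_k\|_\infty\le Ct_k^{1/4}\quad(k\in I), \tag{20}$$

with constants independent of $L$. The numbers $b_k=\sup_z|\langle r_z,\psi_k\rangle|$ are at most $Cn^{-1/2}\{t_k/w(t_k)\}^{1/2}$. As $\{t/w(t)\}^{1/2}\le C_Lw(t)$ on $(0,L]$,

$$\sum_{k\notin I}b_k\le C_Ln^{-1/2}. \tag{21}$$

Hence, for almost all $x$, the series $1+\sum_k\langle r_z,\psi_k\rangle\psi_k(x)$ converges uniformly in $z$. It defines a version of the kernel which is continuous in $z$, and any two such versions agree outside a single null set.

For this version the NPMLE exists, by compactness. Put $\hat p=p_{F_n}$. Differentiating (1) along segments gives

$$P_n(p_{F'}/\hat p)\le1\quad\text{for every probability measure }F'. \tag{22}$$

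*Step 1: a linear estimator inside the model.* Define

$$a(v,v')=P_F(vv'/p^2)=\langle v/p,v'\rangle,\qquad a_n(v,v')=P_n(vv'/p^2),$$

so that $\|v\|^2/B\le a(v,v)\le\|v\|^2/c$. Let $V$ be the span of $\{\psi_k:k\in I\}$. Let $\tilde v=\sum_{k\in I}\tilde v_k\psi_k$ solve

$$a(\tilde v,v)=P_n(v/p),\qquad v\in V. \tag{23}$$

For $g\in H$ we have $\langle g,\tilde v\rangle=P_n(v_g/p)$, for a non-random $v_g\in V$ with $\|v_g\|\le B\|g\|$. This variable has mean zero, so

$$\mathrm E\langle g,\tilde v\rangle^2\le C\|g\|^2/n. \tag{24}$$

Put $U^2=n\sum_{k\in I}t_k^{-1/4}\tilde v_k^2$. By (20) and (24),

$$\mathrm EU^2\le CL^{-1/8},\qquad|\tilde v_k|\le Un^{-1/2}t_k^{1/8}. \tag{25}$$

Hence $h=\sum_{k\in I}\tilde v_k\mu_k^{-1/2}e_k$ satisfies $\|h\|_\infty\le CU$. If $\|h\|_\infty\le c/2$, then $F+h\xi_n-(\int h\,\mathrm d\xi_n)F_*$ is a probability measure. The corresponding density is $\tilde p=p+\tilde v$, and $c/2\le\tilde p\le B$.

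By (4), $\|\psi_k\|_\infty\le B\mu_k^{-1/2}$. Writing $\Lambda_{kl}=(a_n-a)(\psi_k,\psi_l)$, we obtain for all $k$ and $l$

$$\mathrm E\|\psi_k\psi_l\|_n^2\le\frac{Cn}{\max(t_k,t_l)},\qquad\mathrm E\Lambda_{kl}^2\le\frac C{\max(t_k,t_l)}. \tag{26}$$

In particular,

$$\mathrm E\sum_{k,l\in I}\Lambda_{kl}^2\le C\Big(\sum_{k\in I}t_k^{-1/2}\Big)^2\le CL^{-1/8}.$$

Let $\Omega$ be the event that $\|h\|_\infty\le c/2$ and $\sum_{k,l\in I}\Lambda_{kl}^2\le1/(4B^2)$. Its probability is at least $1-CL^{-1/8}$. On $\Omega$ we have $a_n(v,v)\ge\|v\|^2/(2B)$ for $v\in V$, and hence

$$\|v\|\le C\|v\|_n,\qquad v\in V. \tag{27}$$

*Step 2: comparison with the NPMLE.* We work on $\Omega$, with $L$ fixed. Write $\Delta=\hat p-\tilde p=\Delta_1+\Delta_2$, with $\Delta_1\in V$ and $\Delta_2\perp V$. The coefficients of $\Delta_2$ are bounded by $2b_k$. By (21) and (27),

$$\|\Delta_2\|+\|\Delta_2\|_n=O_P(n^{-1/2}),\qquad\|\Delta_1\|\le C\|\Delta\|_n+O_P(n^{-1/2}). \tag{28}$$

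By (22), $P_n(\Delta/\hat p)\ge0$. Therefore

$$\frac{\|\Delta\|_n^2}{B^2}\le P_n\frac{\Delta^2}{\hat p\tilde p}\le P_n\frac\Delta{\tilde p}=\Big\{P_n\frac\Delta p-a(\Delta,\tilde v)\Big\}-(a_n-a)(\Delta,\tilde v)+P_n\frac{\Delta\tilde v^2}{p^2\tilde p}. \tag{29}$$

In the first term on the right, $\Delta_1$ cancels by (23). By (21) and (24), what remains is at most

$$\sum_{k\notin I}2b_k\,\big|P_n(\psi_k/p)-\langle\psi_k/p,\tilde v\rangle\big|=O_P(n^{-1}).$$

By (25), the second term is bounded in absolute value by

$$\frac U{\sqrt n}\sum_{l\in I}t_l^{1/8}\Big\{\|\Delta_1\|\Big(\sum_{k\in I}\Lambda_{kl}^2\Big)^{1/2}+\sum_{k\notin I}2b_k|\Lambda_{kl}|\Big\}.$$

By (26) and (20), $\mathrm E(\sum_{k\in I}\Lambda_{kl}^2)^{1/2}\le Ct_l^{-1/4}$ and $\mathrm E|\Lambda_{kl}|\le Ct_l^{-1/2}$. So this bound is $\|\Delta_1\|O_P(n^{-1/2})+O_P(n^{-1})$.

The third term is at most $C\|\Delta\|_n\|\tilde v^2\|_n$. Since (26) gives $\mathrm E\|\psi_k\psi_l\|_n\le C\sqrt n\,(t_kt_l)^{-1/4}$,

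$$\|\tilde v^2\|_n\le\frac{U^2}n\sum_{k,l\in I}(t_kt_l)^{1/8}\|\psi_k\psi_l\|_n=O_P(n^{-1/2}).$$

Thus (28) and (29) yield $\|\Delta\|_n^2\le\|\Delta\|_nO_P(n^{-1/2})+O_P(n^{-1})$. Using (28) again, $\|\Delta\|=O_P(n^{-1/2})$ on $\Omega$.

Put $\hat v=\hat p-p=\tilde v+\Delta$. Since $L$ is arbitrary, (24) shows that $\sqrt n\,\hat v$ is weakly bounded, which is (5). By (20), also $\|\hat v\|=O_P(n^{-1/2}\log n)$.

*Step 3: the score equation.* For non-random, uniformly bounded $\chi$, expansion in the basis $\psi_k$ gives

$$\begin{aligned}|(P_n-P_F)(\chi\hat v)|&\le\|\hat v\|\Big[\sum_{k\in I}\{(P_n-P_F)(\chi\psi_k)\}^2\Big]^{1/2}+\sum_{k\notin I}2b_k|(P_n-P_F)(\chi\psi_k)|\\&=O_P(n^{-1}\log^2n).\end{aligned} \tag{30}$$

Take $\chi=1/p$. Since $P_F(\hat v/p)=0$,

$$P_n\frac{\hat v}{\hat p}+P_n\frac{\hat v^2}{p\hat p}=P_n\frac{\hat v}p=O_P(n^{-1}\log^2n). \tag{31}$$

Both terms on the left are non-negative, the first by (22).

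Following Nickl (2007), we now apply (22) to perturbations of the truth. Fix $\phi=A_{F_*}h_0$ with $h_0$ bounded, so that $\phi$ is bounded. For a small fixed $\eta>0$, the densities $p\pm\eta\phi$ belong to the model. Hence $\eta\,|P_n(\phi/\hat p)|\le P_n(\hat v/\hat p)$. Moreover,

$$P_n\frac\phi{\hat p}=P_n\frac\phi p-a_n(\phi,\hat v)+P_n\frac{\phi\,\hat v^2}{p^2\hat p}.$$

By (31), and by (30) with $\chi=\phi/p^2$,

$$R_n(\phi):=\sqrt n\,\{a(\phi,\hat v)-P_n(\phi/p)\}=o_P(1).$$

Such $\phi$ are dense in $S$. The map $R_n$ is linear, and $R_n(\phi)=O_P(\|\phi\|)$ uniformly in $\phi\in S$, by Step 2. Hence $R_n(\phi_n)=o_P(1)$ for every non-random sequence $\phi_n$ in a compact subset of $S$.

The densities $p_F\ge c$ form a compact subset of $H$. On this set, the solution of (2) depends continuously on $p_F$, because

$$\|\phi_F-\phi_{F'}\|\le B\,\|\phi_{F'}(1/p_{F'}-1/p_F)\|.$$

So $R_n(\phi_F)=o_P(1)$ uniformly in $F$. In view of (2), this is (3). $\square$

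**Proof of Theorem 1.** If Condition L holds, Proposition 2 applies. In particular (5) holds, so the model is not crowded, by Proposition 1. Lemma 1 then gives $\lambda_k\le C\rho^k$. If Condition L fails, the model is crowded, by Lemma 1, and Proposition 1 applies. $\square$

**Proof of Theorem 2.** Under (a), each interval $(t,2t]$ contains at most $N$ eigenvalues. With (6), this gives $\Gamma^{1/4}_{F_*}(s)\le3CN\sum_{j\in\mathbb Z}w_{1/4}(2^j)$ for all $s$. So Condition L holds with $\xi_n=F_*$, and Proposition 2 gives (b). Clearly (b) implies (c). Under (c) the model is not crowded, by Proposition 1 and Baire's theorem, and Lemma 1 gives (a). $\square$

## 6. Examples

Write $\kappa_g(z)=\langle g,q_z\rangle$. Suppose that every $\kappa$ in some $k$-dimensional subspace of $L^2_0(F_*)$ equals $\kappa_g$ for a $g$ with $\|g\|\le K\|\kappa\|_{L^2(F_*)}$. Then $\lambda_k\ge K^{-2}$, by the minimax principle. We use this bound in the first two examples.

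**Example 1** (*Current status data*). Let $Z\in[0,1]^\nu$, $\nu\ge1$, and let $F_*$ be uniform. An independent inspection vector $T$ takes values in $[a,1-a]^\nu$, $0<a<\frac12$, where it has a density $\tau$ bounded away from zero. We observe $T$ and the indicators $I(Z_i\le T_i)$. Condition A holds with $B=a^{-\nu}$.

A smooth $\kappa$ supported in $(a,1-a)^\nu$ equals $\kappa_g$ for

$$g=I(Z_i>T_i\text{ for all }i)\,\partial_1\cdots\partial_\nu\kappa(T)/\tau(T).$$

Taking $j^\nu$ disjoint rescaled copies of a bump with integral zero, we obtain $\lambda_{j^\nu}\ge cj^{-2\nu}$. So Theorem 1(ii) applies. Even for univariate current status data, no estimator which is a distribution function is root-$n$ consistent for all regular functionals at all densities bounded away from zero.

**Example 2** (*Normal mixtures*). Let $X$ be $Z$ plus an independent standard normal vector, with $Z\in[-a,a]^\nu$. Let $F_*$ spread half its mass uniformly over the cube and half equally over the vertices. Condition A holds, because $z\mapsto e^{x\cdot z}$ is maximal at a vertex.

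A polynomial $\kappa$ of degree at most $j$ in each variable equals $\kappa_g$, where $g$ is obtained by replacing powers with Hermite polynomials. Expansion in Legendre polynomials bounds the coefficients of $\kappa$ by $C^j\|\kappa\|_{L^2(F_*)}$. The Hermite products have norm at most $C^j(j!)^{\nu/2}$. Hence $\lambda_{j^\nu}\ge\exp(-Cj\log j)$ for $j\ge2$. Theorem 1(ii) therefore applies in every dimension $\nu\ge2$.

**Example 3** (*Deconvolution*). Let $X$ be $Z$ plus an independent error on a torus, where the error has a bounded density. Let $F_*$ be uniform. Then Condition A and (6) hold. The $\lambda_k$ are the squared moduli of the non-zero Fourier coefficients of the error density, at non-zero frequencies. Theorem 2 settles every such model.

On the circle, with wrapped normal, von Mises or wrapped Cauchy errors, the NPMLE is efficient for every regular functional at every interior $F$. Wrapped Cauchy errors give $\lambda_k\asymp\rho^k$ for any prescribed $\rho\in(0,1)$. The exponential threshold in Theorem 1 therefore cannot be improved.

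On the two-dimensional torus, isotropic wrapped normal errors give the eigenvalues $\exp\{-\sigma^2(i^2+j^2)\}$. When ordered, these still decrease exponentially. But their multiplicities are unbounded, since $5^l$ has $4(l+1)$ representations as a sum of two squares. So (a) of Theorem 2 fails, and no substitution estimator has property (c). Exponential decrease alone is thus not sufficient.

Two questions are left open. The negative results rest on a category argument, and do not quantify the loss of rate. Also, when Condition L holds but (6) does not, we have not decided whether the NPMLE is efficient for all regular functionals at a fixed interior $F$.
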